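# Sharp Limits on Symmetrized Parameter Sampling for Markov Jump Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov jump processes are continuous-time models whose rates are often inferred by Markov chain Monte Carlo. The symmetrized Metropolis–Hastings sampler of Zhang and Rao updates the rates on a Poisson grid of intensity $\Omega$, imitating an 'ideal' sampler that integrates out the path. We determine how close it can come, for finite-state processes observed at finitely many times. First, consider a reversible process of unknown speed, with a smooth prior placing its spectral gap in $[r,r+1]$, and $n\gtrsim e^{2r}$ unit-spaced exact or Gaussian observations drawn from the model. For $\Omega\ge 3r/2$, every proposal typically gives a relaxation time of order at least $\exp(r^2/\Omega)$. This is attained for the exactly observed Jukes–Cantor model with a suitable prior. There the cheapest grid intensity is quadratic in $r$, and the recommended one costs exponentially more. Second, over all models with $N\ge3$ states, exit rates at most $a\le\Omega/2$ and observation spacings $\Delta_i$, the worst ratio of the two samplers' spectral gaps is $e^{-\Theta(H)}$ up to constant factors, where $H=\sum_i[a^2\Delta_i/\Omega+N\log(1+N/(\Omega\Delta_i))]$. Third, a monotone additive choice of $\Omega$ inherits geometric ergodicity in all models exactly when it grows at least quadratically in the exit rates.

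## 1 Introduction

Markov jump processes (MJPs) describe systems that move between discrete states at random times, with applications in genetics, chemistry and queueing. Bayesian inference for their parameters is difficult because the path between observations is missing. Rao and Teh (2013) resample this path on a random Poisson grid, but alternating between path and parameters can mix slowly. Zhang and Rao (2021) instead sum out the states and condition on the grid alone. They make its rate $\Omega$ symmetric in the current and proposed parameters, so that its prior probability cancels from the acceptance ratio. They recommend an $\Omega$ of about twice the largest exit rate. Under several assumptions, including a likelihood bounded above and below, they prove that their sampler inherits geometric ergodicity from the ideal Metropolis–Hastings (MH) sampler.

Symmetrization makes the grid uninformative about the parameters *a priori*. Given the data it becomes informative again, and we measure the resulting cost. Theorem 3 shows an exponential slowdown on typical, sufficiently long data sets from reversible models, whatever the proposal. Proposition 4 shows that its exponent is exact for the noiseless Jukes–Cantor model. Proposition 5 and Theorem 6 find the worst case over all models with point observations, jointly in the rates, the number of states and the observation times. Corollary 7 identifies the additive rules for $\Omega$ that always inherit geometric ergodicity. In each result, $\Omega$ must be compared with the *square* of the jump rate.

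## 2 Markov jump processes and the symmetrized sampler

Let $S(\cdot)$ be an MJP on $N$ states, with initial distribution $\pi_0$ and rate matrix $A(\theta)$. Write $A_s(\theta)$ for the rate of leaving state $s$, and assume $a(\theta)=\max_sA_s(\theta)>0$. Observations are made at times $0=t_0<\dots<t_n=t_{end}$, with $\Delta_i=t_i-t_{i-1}$. The likelihood of the data $X$ is any nonnegative function of $\theta$ and $Y=(S(t_0),\dots,S(t_n))$. The parameter has prior density $p$ and posterior density $\pi$.

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The affinity of two distributions is $\mathrm{Aff}(\nu,\nu')=\int\sqrt{\nu\nu'}$. It is jointly concave and multiplicative over products, and it satisfies
$$\tfrac12\mathrm{Aff}^2\le\int\nu\wedge\nu'\le \mathrm{Aff},\qquad \mathrm{Aff}\ge e^{-\mathrm{KL}(\nu\|\nu')/2}.\tag{1}$$

### 2.1 Uniformization

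For $\Omega\ge a(\theta)$, the path can be generated by running a chain with transition matrix $B=I+A(\theta)/\Omega$ on a rate-$\Omega$ Poisson grid $W$. Given the path, $W$ consists of its jump times together with a Poisson process of rate $\Omega-A_{S(t)}(\theta)$ (Rao and Teh, 2013). Write $\nu^\Omega_\theta$ for the law of $W$ given $(\theta,X)$, and $K_i$ for the number of grid points in $(t_{i-1},t_i]$. Given these counts, the points are uniform in their intervals.

Poisson superposition gives a fact that we use throughout.

**(S)** Given $(\theta,X)$, and for $a(\theta)\le\Omega_1\le\Omega_2$, the rate-$\Omega_2$ grid is the union of a rate-$\Omega_1$ grid and a Poisson process of rate $\Omega_2-\Omega_1$. The latter is independent of the path and of the smaller grid.

### 2.2 The symmetrized and ideal samplers

Fix a proposal density $q$ and a symmetric rule $\Omega(\theta,\vartheta)>a(\theta)\vee a(\vartheta)$. The kernel $P_S$ of Zhang and Rao updates $(\theta,S)$ as follows.

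1. Draw $\vartheta\sim q(\cdot|\theta)$ and set $\Omega=\Omega(\theta,\vartheta)$.
2. Draw the rate-$\Omega$ grid $W$ given the path, and discard the path.
3. Swap $\theta$ and $\vartheta$ with probability
$$1\wedge\frac{\pi(\vartheta)q(\theta|\vartheta)\nu_\vartheta^\Omega(W)}{\pi(\theta)q(\vartheta|\theta)\nu^\Omega_\theta(W)},$$
and call the resulting parameter $\theta'$.
4. Draw a new path given $(\theta',W,X)$.

Step 3 agrees with their ratio, because $\pi(\theta)\nu_\theta^\Omega(W)$ is proportional to $p(\theta)P(X|W,\theta,\Omega)$ times a Poisson density that cancels. The ideal kernel $P_I$ is MH for $\pi$ with the same proposal. Both kernels are reversible.

For a reversible kernel $P$, put $\mathcal E^\pm_P(f)=\langle f,(I\pm P)f\rangle$. The spectral gap $\mathrm{Gap}(P)$ is the infimum of $\mathcal E_P^-(f)$ over $f$ with mean zero and norm one. Its reciprocal is the relaxation time. The left gap is defined in the same way from $\mathcal E^+_P$. We call $P$ geometrically ergodic if both gaps are positive. For irreducible reversible chains this agrees with the usual almost-everywhere notion (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

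## 3 Comparing the samplers through the grid

Our first lemma says that the sampler is slow whenever the grid lets one guess the parameter.

**Lemma 1.** *Suppose $\Omega(\cdot,\cdot)\le\bar\Omega$. Let $\theta\sim\pi$ and $\bar W\sim\nu_\theta^{\bar\Omega}$. For every proposal, every $g\in L^2(\pi)$ and every estimator $\hat g$,*
$$\mathrm{Gap}(P_S)\,\mathrm{Var}_\pi(g)\le 2\,\mathbb E\big[(g(\theta)-\hat g(\bar W))^2\big].$$

*Proof.* Run one iteration from stationarity. Form $\bar W$ by adding to $W$ an independent Poisson process of rate $\bar\Omega-\Omega(\theta,\vartheta)$. By (S), $\bar W$ has law $\nu^{\bar\Omega}_\theta$ given $(\theta,\vartheta)$. The swap preserves both the law of $(\theta,\vartheta,W)$ and the value of $\Omega$, so $(\theta',\bar W)$ is distributed as $(\theta,\bar W)$. Hence
$$\mathcal E^-_{P_S}(g)=\tfrac12\mathbb E(g(\theta)-g(\theta'))^2\le\mathbb E(g(\theta)-\hat g)^2+\mathbb E(g(\theta')-\hat g)^2=2\,\mathbb E(g(\theta)-\hat g)^2.\qquad\square$$

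The same argument covers any update that preserves the law of $\theta$ given a rate-$\bar\Omega$ grid. Replacing the swap by Hamiltonian Monte Carlo, or even by an exact conditional draw, therefore does not escape the bounds derived from this lemma.

In the other direction, two properties of the grid are enough.

**Lemma 2.** *Let $\epsilon\in(0,1]$. Suppose that for every pair $(\theta,\vartheta)$ that can be proposed, with $\Omega=\Omega(\theta,\vartheta)$:*

- **(R)** *given $(\theta,X)$, every $h$ satisfies $\mathbb E\,\mathrm{Var}(h(S)|W)\ge\epsilon\,\mathrm{Var}\,h(S)$;*
- **(O)** *$\int\nu_\theta^\Omega\wedge\nu^\Omega_\vartheta\ge\epsilon$ whenever $\pi(\vartheta)>0$.*

*Then each gap of $P_S$ is at least $\epsilon^2/8$ times the corresponding gap of $P_I$.*

*Proof.* Write a mean-zero $f$ as $g+h$, with $g=\mathbb E[f|\theta]$, and let $F=\mathbb E[f|\theta,\vartheta,W]$. If $\Sigma$ is the kernel of step 3, then $\langle f,P_Sf\rangle=\langle F,\Sigma F\rangle$. By (R), $\|F\|^2\le\|f\|^2-\epsilon\|h\|^2$. Therefore $\mathcal E^\pm_{P_S}(f)\ge\epsilon\|h\|^2$.

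The stationary flow from $\theta$ to $\vartheta$ under $P_S$ is
$$\int \big[\pi(\theta)q(\vartheta|\theta)\nu^\Omega_\theta\big]\wedge\big[\pi(\vartheta)q(\theta|\vartheta)\nu^\Omega_\vartheta\big].$$
By (O), it lies between $\epsilon$ times the ideal flow and the ideal flow itself. So $\mathcal E^-_{P_S}(g)\ge\epsilon\,\mathcal E^-_{P_I}(g)$ and $\mathcal E^+_{P_S}(g)\ge\mathcal E^+_{P_I}(g)$.

Fix either sign, and let $\gamma\le2$ be the corresponding gap of $P_I$. Then
$$\epsilon\gamma\|g\|^2\le\mathcal E^\pm_{P_S}(g)\le2\mathcal E^\pm_{P_S}(f)+4\|h\|^2\le 6\,\mathcal E^\pm_{P_S}(f)/\epsilon .$$
Adding $\epsilon\gamma\|h\|^2\le2\,\mathcal E^\pm_{P_S}(f)/\epsilon$ gives the result. $\square$

## 4 A lower bound for typical data

We now draw the parameter from the prior and the data from the model, under three assumptions.

**Assumption 1.** $A(\theta)=\theta Q$, where $Q$ is irreducible and reversible with spectral gap one, and $\pi_0$ is its stationary distribution.

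Thus $\theta$ is the unknown speed at which the process forgets its state.

**Assumption 2.** $t_i=i$. Given the path, the $X_i$ are independent with laws $e_{Y_i}$, where $e_1,\dots,e_N$ are fixed and linearly independent.

This covers exact observations, as well as the Gaussian noise in Zhang and Rao's experiments.

**Assumption 3.** The prior is supported on $[r,r+1]$ for some $r\ge1$. It is continuously differentiable there, positive inside and zero at the endpoints, and $J=\int p'^2/p<\infty$.

An example is $p(\theta)=30(\theta-r)^2(r+1-\theta)^2$, for which $J$ does not depend on $r$.

**Theorem 3.** *Under Assumptions 1–3, let $X$ be drawn from the model. Let the proposal and the rule depend on $X$ in any way, subject to $\Omega(\cdot,\cdot)\le\bar\Omega$ for a constant $\bar\Omega>r$. Put $\beta=1-r/\bar\Omega$. For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*
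$$\mathrm{Gap}(P_S)\le\frac{C}{\epsilon^2\beta^2}\Big(1+\frac{Je^{2r}}{n}\Big)\exp\Big(-\frac{r^2}{\bar\Omega}\Big),$$
*where $C$ depends only on $Q$ and $e_1,\dots,e_N$.*

In particular the bound holds for $q=\pi$, where the ideal sampler has gap one. The reason is that successive observations have correlation only about $e^{-r}$. The grid reveals the rare intervals that contain few points, and across those intervals the correlation is far larger.

*Proof.* Constants here may depend on $Q$ and the $e_s$. We construct an accurate estimator that uses the grid, and then show that the posterior is much wider.

*The estimator.* Before conditioning on $X$, the counts $K_i$ of $\bar W$ are i.i.d. Poisson($\bar\Omega$), and $Y$ moves by $B^{K_i}$ with $B=I+\theta Q/\bar\Omega$. Choose $f$ with $Qf=-f$ and $\pi_0(f^2)=1$. By linear independence, there is a bounded $\varphi$ with $\int\varphi\,de_s=f(s)$ for all $s$. Define
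$$\xi_i=\beta^{K_i}\varphi(X_{i-1})\varphi(X_i),\qquad v=\mathbb E\beta^{2K_i}=\exp(-2r+r^2/\bar\Omega).$$
Since $Bf=(1-\theta/\bar\Omega)f$,
$$m(\theta):=\mathbb E_\theta\xi_i=\mathbb E\big[\beta^{K_i}(1-\theta/\bar\Omega)^{K_i}\big]=e^{-r-\beta\theta}.$$
As $m(r)=v$, we have $|m'|\ge\beta v/e$ on $[r,r+1]$.

Next, $\mathrm{Var}_\theta\,\xi_i\le\|\varphi\|_\infty^4v$. For $j\ge i+2$, the Markov property and the spectral gap of $Q$ give
$$|\mathrm{Cov}_\theta(\xi_i,\xi_j)|=\big|\mathrm{Cov}_\theta\big(\mathbb E_\theta[\xi_i|Y_i],\mathbb E_\theta[\xi_j|Y_{j-1}]\big)\big|\le e^{-\theta(j-i-1)}\mathrm{Var}_\theta\,\xi_1.$$
So the average $\bar\xi$ has variance at most $Cv/n$. Project $\bar\xi$ onto $m([r,r+1])$ and apply $m^{-1}$. The resulting estimator satisfies $\mathbb E_\theta(\hat\theta-\theta)^2\le C/(n\beta^2v)$. Applying Lemma 1 for each $X$ and averaging,
$$\mathbb E\big[\mathrm{Gap}(P_S)\,\mathrm{Var}(\theta|X)\big]\le C/(n\beta^2v).\tag{2}$$

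*The posterior variance.* We use the argument behind the van Trees inequality (Gill and Levit, 1995). The posterior vanishes at both endpoints, so $1=-\int(\theta-\mathbb E[\theta|X])\pi'$. Cauchy–Schwarz gives $1/\mathrm{Var}(\theta|X)\le\int\pi'^2/\pi$. The mean of the right side over $X$ is $J$ plus the prior mean of the Fisher information of $X$.

That information is at most the information of $Y$, which equals
$$n\sum_{s,s'}\pi_0(s)\frac{(Qe^{\theta Q})(s,s')^2}{e^{\theta Q}(s,s')}\le Cne^{-2\theta}.$$
Here we used that the entries of $e^{\theta Q}$ are bounded below for $\theta\ge1$, while those of $Qe^{\theta Q}$ are $O(e^{-\theta})$. Thus
$$\mathbb E\big[1/\mathrm{Var}(\theta|X)\big]\le J+Cne^{-2r}.\tag{3}$$

By Cauchy–Schwarz, $(\mathbb E\sqrt{\mathrm{Gap}(P_S)})^2$ is at most the product of the bounds (2) and (3). Markov's inequality completes the proof. $\square$

### 4.1 The Jukes–Cantor (JC69) model

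This is one of Zhang and Rao's benchmarks. It has four states and all transition rates equal to $\alpha$. In our notation $Q=\Pi-I$, where $\Pi$ has all entries $1/4$, so that $\theta=4\alpha$ and $a(\theta)=3\theta/4$.

The recommended rule $a(\theta)+a(\vartheta)$ is at most $3(r+1)/2$. Once $n\ge Je^{2r}$, Theorem 3 therefore gives a relaxation time of order at least $e^{2r/3}$, that is, $e^{8\alpha/3}$. At the smallest such sample size this is of order $n^{1/3}$. With Gaussian noise, the slowdown occurs even though the parameter is bounded and the likelihood is bounded above and below.

The exponent in Theorem 3 cannot be improved. The proof of the next result is in the appendix.

**Proposition 4.** *Consider the exactly observed JC69 model under Assumptions 1–3, with a prior under which $e^{-\theta}$ has a log-concave density. Let $\Omega\ge3(r+1)/2$ be constant. For every $n$ and every data set, there is a random-walk proposal for $e^{-\theta}$ such that $\mathrm{Gap}(P_S)\ge c\exp(-r^2/\Omega)$.*

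An iteration processes about $n\Omega$ grid points. In this setting, for typical data with $n\ge Je^{2r}$, the best achievable cost per relaxation time is thus of order
$$n\,\Omega\,\exp(r^2/\Omega).$$
For $r\ge3$ this is smallest at $\Omega=r^2$, where it has order $nr^2$. At twice the largest exit rate it has order $nre^{2r/3}$.

## 5 Related work

Zhang and Rao (2021) give the closest result, which is qualitative. Miasojedow and Niemiro (2017) prove geometric ergodicity of the Rao–Teh sampler with known parameters. Their drift and small-set constants depend on an irreducible lower bound for the rate matrix and on the likelihood. Section 7 follows the same two-part plan with constants that depend on neither. Lemma 1 adapts the fraction of missing information of Liu (1994) to a grid whose rate changes between iterations.

Quadratic intensities are known from minibatch MCMC. Zhang and De Sa (2019) bound a gap ratio below by $\frac12\exp(-L^2/(\lambda+L))$, where $\lambda$ is a Poisson intensity and $L$ bounds the energy. Zhang, Cooper and De Sa (2020) prove a quadratic worst-case lower bound on the batch size. Wang (2022) and Yuan and Wang (2024) compare auxiliary-variable samplers with ideal ones through conditions like (O). Wang also uses the posterior as a proposal to show that the exchange algorithm can lose geometric ergodicity, a device that we borrow in Corollary 7. Those samplers draw fresh auxiliary variables from explicit laws. Here the grid contains the jumps of the previous path, and its law depends on the data through a hidden process.

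We pass from drift to a spectral gap by the Lyapunov argument of Taghvaei and Mehta (2022). Kim and Rao (2026) recently used that argument for a different inheritance problem. Proposition 8 uses loop erasure (Lawler, 1980), and is similar in spirit to Yao's (2002) bound on the growth of phase-type densities.

## 6 Worst-case examples

The worst case is governed by
$$H(a,\Omega)=\underbrace{\frac{a^2t_{end}}{\Omega}}_{H_1}+\underbrace{N\sum_{i=1}^n\log\Big(1+\frac{N}{\Omega\Delta_i}\Big)}_{H_2}.$$
The first term comes from parameters that disagree about holding rates. The second comes from parameters that need different numbers of jumps to explain the data.

**Proposition 5.** *Let $N\ge3$ and $0<a<\bar\Omega$, and fix any observation times. There are an $N$-state model with $a(\theta)\le a$ and a set of exact observations such that, for every proposal and every rule bounded by $\bar\Omega$,*
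$$\mathrm{Gap}(P_S)\le3\exp\big(-H(a,\bar\Omega)/104\big).$$

*Proof.* Let $\theta\in(-1,1)$, with $A(\theta)$ depending only on its sign. Take the prior constant on each half, weighted so that the posterior is uniform. Write $\nu_\pm$ for the two grid laws at rate $\bar\Omega$. Lemma 1, with $g=\mathrm{sign}(\theta)$ and $\hat g=\mathbb E[g|\bar W]$, gives
$$\mathrm{Gap}(P_S)\le2\int\frac{2\nu_+\nu_-}{\nu_++\nu_-}\le2\,\mathrm{Aff}(\nu_+,\nu_-).$$

*A survival model.* State 1 leads to an absorbing state, at rate $a$ if $\theta>0$ and at rate $a/2$ otherwise. There are no other transitions, and every observation equals 1. The path is then constant, so $\nu_\pm$ are Poisson processes of rates $\bar\Omega-a$ and $\bar\Omega-a/2$. Their affinity is
$$\exp\Big(-\tfrac12t_{end}\big(\sqrt{\bar\Omega-a/2}-\sqrt{\bar\Omega-a}\big)^2\Big)\le e^{-H_1/32}.$$

*A cyclic model.* On $\mathbb Z/N\mathbb Z$, the process steps by $\mathrm{sign}(\theta)$ at rate $a'\le a$, and we observe $Y_i=-i$. Let $a'\to0$. The counts $K_i$ converge to independent variables, with law $N-1+\mathrm{Poisson}(\bar\Omega\Delta_i)$ if $\theta>0$ and $1+\mathrm{Poisson}(\bar\Omega\Delta_i)$ if $\theta<0$.

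For $U\sim\mathrm{Poisson}(\lambda)$ and $x>0$, Cauchy–Schwarz bounds the affinity between the laws of $U$ and $d+U$ by
$$\big(\mathbb E(1+x)^U\,\mathbb E(1+x)^{-d-U}\big)^{1/2}=\exp\Big(\frac{\lambda x^2}{2(1+x)}-\frac d2\log(1+x)\Big).$$
Take $x=d/(2\lambda)$ and use $x/(1+x)\le\log(1+x)$. The bound becomes $\exp(-\frac d4\log(1+\frac d{2\lambda}))$. With $d=N-2\ge N/3$, this is at most $\exp(-\frac N{72}\log(1+\frac N\lambda))$. Hence $\mathrm{Aff}(\nu_+,\nu_-)\le\frac32e^{-H_2/72}$ for small $a'$.

One of $H_1/32$ and $H_2/72$ is at least $H/104$, and we choose the corresponding model. $\square$

## 7 Geometric ergodicity

Up to the constant in the exponent, no model is worse than these examples. Apart from the setting of Section 2, the next theorem assumes nothing about the rate matrices, prior, likelihood or proposal.

**Theorem 6.** *Let $\kappa>1$. Suppose that for all $(\theta,\vartheta)$, with $a=a(\theta)\vee a(\vartheta)$ and $\Omega=\Omega(\theta,\vartheta)$, we have $\Omega\ge\kappa a$ and $H(a,\Omega)\le H^*$. Then*
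$$\mathrm{Gap}(P_S)\ge c_\kappa e^{-C_\kappa H^*}\,\mathrm{Gap}(P_I),$$
*and likewise for the left gaps. The constants depend only on $\kappa$.*

*Proof.* Lemmas 9 and 10 below give a minorization and a drift condition for the grid. Lemma 11 turns these into (R) and (O), with $\epsilon=c_\kappa e^{-C_\kappa H^*}$. Lemma 2 then applies. $\square$

Take $q=\pi$ in Proposition 5. For $N\ge3$ and constant $\Omega\ge2a$, we obtain
$$c\,e^{-CH(a,\Omega)}\le\inf\frac{\mathrm{Gap}(P_S)}{\mathrm{Gap}(P_I)}\le3\,e^{-H(a,\Omega)/104}.$$
The infimum is over $N$-state models with exit rates at most $a$, data at the given times, and proposals with $\mathrm{Gap}(P_I)>0$. For $n$ unit-spaced intervals, a constant ratio is guaranteed exactly when $\Omega$ is of order at least $n(a+N)^2$.

We next consider additive rules. Zhang and Rao's theorem concerns the linear case of the following class.

**Corollary 7.** *Let $\Omega(\theta,\vartheta)=\omega(a(\theta))+\omega(a(\vartheta))$, where $\omega$ is nondecreasing and $\omega(a)\ge k_1a+k_0$ for some $k_1>1$ and $k_0>0$. Then $P_S$ inherits geometric ergodicity from $P_I$, for every model and proposal of Section 2, if and only if*
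$$\liminf_{a\to\infty}\omega(a)/a^2>0.$$

*Proof.* If the condition holds, then $a^2/\Omega$ and $1/\Omega$ are bounded. So $H$ is bounded for any given model, and Theorem 6 applies with $\kappa=k_1$.

Otherwise, choose $a_j\to\infty$ with $\omega(a_j)/a_j^2\to0$. Let state 1 lead to an absorbing state at rate $\theta$, give $\theta$ an exponential prior, and observe $S(0)=S(1)=1$. With $q=\pi$, the ideal sampler produces independent draws.

The path is constant, so $\nu^\Omega_\theta$ is a Poisson process of rate $\Omega-\theta$. By (1), a proposal $\vartheta$ is accepted with probability at most $\exp(-(\theta-\vartheta)^2/(8\Omega))$. Splitting at $\vartheta=a_j/4$, the probability of moving from any $\theta\in[a_j/2,a_j]$ is at most
$$\pi(\vartheta>a_j/4)+\exp\big(-a_j^2/(256\,\omega(a_j))\big)\longrightarrow0.$$
Using the indicators of these intervals as test functions gives $\mathrm{Gap}(P_S)=0$. $\square$

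This example lies outside Zhang and Rao's assumptions, since it is reducible and its likelihood is not bounded below. The Gibbs sampler that alternates path and parameter produces independent draws here.

It remains to prove the lemmas. Fix $\theta$, the data, a number $a\ge a(\theta)$, and $\Omega\ge\kappa a$. Put
$$G=I+\frac{A(\theta)}a,\quad\rho=\frac a{\Omega-a},\quad\sigma=\frac{2a}{\Omega+a},\quad\delta=1-\sigma\ge\frac{\kappa-1}{\kappa+1},\quad\lambda_i=(\Omega-a)\Delta_i.$$
By (S), $W=Z\cup U$. Here $Z$ is the rate-$a$ grid, with law $\mu=\nu_\theta^a$, and $U$ is an independent Poisson process with counts $U_i\sim\mathrm{Poisson}(\lambda_i)$.

Let $R$ be the kernel that draws $W$ given $Z$, and then a new $Z'$ given $W$. It is $\mu$-reversible, with $\mathcal E^-_R(f)=\mathbb E\,\mathrm{Var}(f(Z)|W)$. For a grid with counts $m=(m_1,\dots,m_n)$, our Lyapunov function is
$$\Psi(m)=\sum_i\psi_i(m_i),\qquad\psi_i(x)=x\log(1+x/\lambda_i).$$
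Each $\psi_i$ is increasing and convex, and $\psi_i(tx)\le t^2\psi_i(x)$ for $t\ge1$. Consequently $\psi_i(x+y)\le2\psi_i(x)+2\psi_i(y)$.

We first bound how many grid points the data can force $Z'$ to keep.

**Proposition 8.** *The counts $M_i'$ of $Z'$ satisfy $\mathbb E[(M_i'-\sigma K_i)_+^2\,|\,W]\le CN^2$.*

*Proof.* Every $N\times N$ stochastic matrix satisfies, entrywise,
$$G^j\le\sum_{d=0}^{N-1}\binom jdG^d.\tag{4}$$
To see this, erase the loops of a $j$-step walk in chronological order. What remains is a self-avoiding path of $d\le N-1$ steps. The walk consists of these steps, with a possibly empty closed walk inserted at each of the $d+1$ vertices. There are $\binom jd$ choices for the lengths of the closed walks. The closed walks of a given length at a given vertex have total weight at most one. Summing over the self-avoiding paths proves (4).

Now condition also on the states $y,y'$ at the ends of interval $i$ under the new path, and write $k=K_i$. A priori, the rate-$a$ grid is an independent thinning of $W$. Therefore
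$$P(M'_i=m)\propto w_m\,G^m(y,y'),\qquad w_m=\binom km\rho^m.$$
Since $\sigma=2\rho/(1+2\rho)$, we have $w_{m+1}\le w_m/2$ for $m\ge m_0=\lceil\sigma k\rceil$. Multiplying (4) by $G^{m_0}$ gives
$$P(M_i'=m_0+j)\le\sum_{d<N}\binom jd2^{-(j-d)}P(M_i'=m_0+d)\le4^N(3/4)^j.$$
The last step uses $\binom jd4^{-d}2^{-(j-d)}\le(3/4)^j$. The right side is at most $(3/4)^{j-5N}$, and the result follows. $\square$

**Lemma 9 (minorization).** *$R(z,dz')\ge e^{-2\Psi(z)}e^{-2\Psi(z')}\mu(dz')$.*

*Proof.* Let $L(z)$ be the likelihood given the rate-$a$ grid $z$. It is bounded and depends only on the counts of $z$. Let $\Lambda_a$ be the measure on finite subsets of $[0,t_{end}]$ with density $a^j$ on increasing $j$-tuples. Then $\mu\propto L\Lambda_a$.

Given $W$, a subset $z'$ is selected with probability $\rho^{|z'|}L(z')/D(K)$. The normalizer $D(K)=\sum_{z''\subset W}\rho^{|z''|}L(z'')$ depends only on the counts $K$. We use the Mecke formula (Last and Penrose, 2017, Chapter 4), which states that for $F\ge0$,
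$$\mathbb E\sum_{z'\subset U}F(z',U\setminus z')=\int\mathbb EF(z',U)\,\Lambda_{\Omega-a}(dz').$$
We also write $U$ for its vector of counts. The formula gives $\bar D:=\mathbb ED(U)=\int L\,d\Lambda_a$.

Let $m,m'$ be the counts of $z,z'$. Keeping only the choices $z'\subset U$, the same formula gives
$$R(z,dz')\ge\mu(dz')\;\mathbb E\big[\bar D/D(m+m'+U)\big].\tag{5}$$

For a vector $j$ of counts, let $p_j$ be the law of $j+U$. By Jensen's inequality,
$$\mathrm{KL}(p_j\|p_0)=\sum_i\sum_{l=1}^{j_i}\mathbb E\log\frac{U_i+l}{\lambda_i}\le\Psi(j).\tag{6}$$
Since $Dp_0/\bar D$ is a probability distribution, $\mathbb E_{p_j}\log(D/\bar D)\le\mathrm{KL}(p_j\|p_0)$. By Jensen's inequality again, the expectation in (5) is at least $e^{-\Psi(m+m')}\ge e^{-2\Psi(m)-2\Psi(m')}$. $\square$

**Lemma 10 (drift condition).** *$R\Psi\le\sigma\Psi+\eta$ and $\mu(\Psi)\le\eta/\delta$, where $\eta=C_\kappa H(a,\Omega)$.*

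*Proof.* Let $M_i$ be the counts of $Z$, so that $K_i=M_i+U_i$. Then $M_i'\le\sigma M_i+\zeta_i$, where $\zeta_i=\sigma U_i+(M_i'-\sigma K_i)_+$. By convexity,
$$\psi_i(M_i')\le\sigma\psi_i(M_i)+\delta\psi_i(\zeta_i/\delta)\le\sigma\psi_i(M_i)+\psi_i(\zeta_i)/\delta.$$

Put $x_i=N+a\Delta_i$. Since $\sigma\lambda_i\le2a\Delta_i$, Proposition 8 gives $\mathbb E[\zeta_i^2|Z]\le Cx_i^2$. Also $\psi_i(\zeta_i)\le\psi_i(x_i)(1+\zeta_i^2/x_i^2)$. Therefore
$$\mathbb E[\psi_i(\zeta_i)|Z]\le C\psi_i(x_i)\le C\Big(N\log\Big(1+\frac N{\lambda_i}\Big)+\frac{a^2\Delta_i^2}{\lambda_i}\Big).$$
Summing over $i$ and using $\lambda_i\ge(1-1/\kappa)\Omega\Delta_i$ proves the drift inequality.

Finally, $\mu(\Psi)$ is finite because $L$ is bounded. Integrating the drift inequality against $\mu$ gives the second claim. $\square$

**Lemma 11.** *With $a=a(\theta)\vee a(\vartheta)$, conditions (R) and (O) hold for $\epsilon=(\delta/5)e^{-10\eta/\delta}$.*

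*Proof.* Take $f\in L^2(\mu)$, and subtract a constant so that $\mu(e^{-2\Psi}f)=0$. Let $\Gamma=\{\Psi\le4\eta/\delta\}$. Lemma 9, Lemma 10 and Jensen's inequality give
$$\mathcal E_R^-(f)\ge\mu(e^{-2\Psi})\,\mu(e^{-2\Psi}f^2)\ge e^{-10\eta/\delta}\int_\Gamma f^2d\mu.$$

Put $V=\Psi+\eta$. We have $2f(z)f(z')\le f(z)^2V(z')/V(z)+f(z')^2V(z)/V(z')$. By reversibility, $\mathcal E^-_R(f)\ge\int(1-RV/V)f^2d\mu$. By Lemma 10, $1-RV/V\ge(\delta\Psi-\eta)/(\Psi+\eta)$. This is at least $-1$ on $\Gamma$ and at least $\delta/2$ off $\Gamma$. Hence
$$\frac\delta2\int_{\Gamma^c}f^2d\mu\le\mathcal E^-_R(f)+\int_\Gamma f^2d\mu.$$
The two displays together give $\mathrm{Gap}(R)\ge\epsilon$.

By (S), the path and $W$ are independent given $Z$. With $f=\mathbb E[h(S)|Z]$, we obtain
$$\mathrm{Var}\,\mathbb E[h|W]=\mathrm{Var}\,\mathbb E[f|W]\le(1-\epsilon)\mathrm{Var}f\le(1-\epsilon)\mathrm{Var}\,h,$$
which is (R).

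For (O) it is enough to compare counts. Under $\theta$ and $\vartheta$, their laws are mixtures of the $p_m$, with $m$ drawn from the respective rate-$a$ grids. Shifting each coordinate and using (1) and (6),
$$\mathrm{Aff}(p_m,p_{m'})\ge e^{-\Psi(|m-m'|)/2}\ge e^{-(\Psi(m)+\Psi(m'))/2}.$$
Lemma 10 applies to both parameters. Joint concavity and Jensen's inequality then give $\mathrm{Aff}(\nu_\theta^\Omega,\nu^\Omega_\vartheta)\ge e^{-\eta/\delta}$. By (1), the overlap is at least $\frac12e^{-2\eta/\delta}\ge\epsilon$. $\square$

## 8 Conclusion

Conditioning on a symmetrized grid can cost a factor exponential in the squared jump rate divided by $\Omega$. This happens on typical data from reversible models, and no proposal avoids it. A grid rate quadratic in the jump rates and the number of states, scaled for the observation times, always restores the ideal spectral gap up to a constant.

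Theorem 3 has full strength only when $n\gtrsim e^{2r}$, so it does not conflict with the good performance that Zhang and Rao report on short data sets. We have matched it only for the exactly observed JC69 model, and a matching bound for noisy observations would be of interest. The examples of Proposition 5 use specially chosen data and priors. Finally, Theorem 6 concerns point observations. Its analogue for continuously observed models, such as Markov-modulated Poisson processes, remains to be found.

## References

- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Kim, M. and Rao, V. (2026). Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Lawler, G. F. (1980). A self-avoiding random walk. *Duke Math. J.* 47.
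- Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309.
- Liu, J. S. (1994). Fraction of missing information and convergence rate of data augmentation. *Computing Science and Statistics* 26.
- Miasojedow, B. and Niemiro, W. (2017). Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs. *Electron. J. Stat.* 11.
- Rao, V. and Teh, Y. W. (2013). Fast MCMC sampling for Markov jump processes and extensions. *J. Mach. Learn. Res.* 14.
- Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2.
- Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* 38A.
- Taghvaei, A. and Mehta, P. G. (2022). On the Lyapunov Foster criterion and Poincaré inequality for reversible Markov chains. *IEEE Trans. Automat. Control* 67.
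- Wang, G. (2022). On the theoretical properties of the exchange algorithm. *Bernoulli* 28.
- Yao, R. (2002). A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models* 18.
- Yuan, W. and Wang, G. (2024). Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.
- Zhang, B. and Rao, V. (2021). Efficient parameter sampling for Markov jump processes. *J. Comput. Graph. Statist.* 30. arXiv:1704.02369.
- Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*.
- Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.

## Appendix: Remaining proofs

We first record an estimate of a standard kind for random-walk MH.

**Lemma 12.** *Let $\pi$ be a continuous log-concave density on $\mathbb R$, and let $\ell$ be the length of $\{\pi\ge\max\pi/e\}$. For $0<\tau\le\ell$, MH with increments uniform on $[-\tau,\tau]$ has gap at least $c\tau^2/\ell^2$.*

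*Proof.* Let $g$ be the indicator of a set. Four times the stationary flow out of that set is
$$F=\frac1\tau\iint_{|u-u'|\le\tau}\big(\pi(u)\wedge\pi(u')\big)|g(u)-g(u')|\,du\,du'.$$
Choose a closed interval $I_0\subset\{\pi\ge\max\pi/e\}$ of length $\tau$ that contains a mode. Let $g_0$ be the average of $g$ over $I_0$. Then $\max\pi\int_{I_0}|g-g_0|\le eF$.

Fix $h\in[\tau/2,\tau]$. From any $u$, take steps of size $h$ towards $I_0$ until landing in it, at a point $\bar u$. No step reduces $\pi$ by more than a factor $e$. Moving away from the mode, $\pi$ is nonincreasing, and by log-concavity it loses a factor $e$ over any distance $2\ell$.

So the total density of the paths that leave a point $w\notin I_0$ is at most $C(\ell/\tau)\pi(w)$. Likewise, the density of $\bar u$ is at most $C(\ell/\tau)\max\pi$. The triangle inequality gives
$$\int\pi|g-g_0|\le C\frac\ell\tau\Big(\int\big(\pi(w)\wedge\pi(w+h)\big)|g(w)-g(w+h)|\,dw+F\Big).$$
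Averaging over $h$ bounds the right side by $C(\ell/\tau)F$. The left side is at least the smaller of the probabilities of the set and its complement. The conductance is thus $\Phi\ge c\tau/\ell$, and $\mathrm{Gap}\ge\Phi^2/8$ (Lawler and Sokal, 1988). $\square$

**Proof of Proposition 4.** Put $b=1-\theta/\Omega\ge1/3$. Given the exact observations, the $n$ intervals are independent. We verify (R) and (O) with an absolute $\epsilon$, and then bound the ideal gap.

*Condition (R).* Use the kernel $R$ of Section 7 with $a=\theta$, so that $G=\Pi$. As in Lemma 11, it suffices to bound its gap. It is a product of positive semidefinite kernels, so we may consider one interval. There $Z$ is a rate-$\theta$ Poisson process, reweighted only at the empty set. The weight is 4 if the two observations agree and 0 if they differ.

Without reweighting, the kernel $R_0$ keeps each point with probability $1-b$ and adds a Poisson process of rate $\theta b$. This is the Poisson Mehler operator. It multiplies the $j$th chaos by $(1-b)^j$, and so has gap $b$ (Last and Penrose, 2017, Chapter 20).

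Suppose the observations agree. Both $\mathrm{Var}f$ and $\mathbb E\,\mathrm{Var}(f|W)$ are infima of integrals of squares. Weights in $[1,4]$ therefore leave a gap of at least $b/4$.

Suppose they differ. Take $f$ with mean zero and set $f(\emptyset)=0$, so that $f$ also has mean zero without reweighting. On pairs of nonempty sets, the law of $(Z,Z')$ is at least $(1-e^{-\theta})^{-1}$ times its unweighted law. Also $R_0(z,\{\emptyset\})\le be^{-\theta b}$ for $z\ne\emptyset$. Writing $\mathbb E_0$ for the unweighted expectation,
$$\mathcal E_R^-(f)\ge\frac{\mathcal E^-_{R_0}(f)-\mathbb E_0[f(Z)^2;Z'=\emptyset]}{1-e^{-\theta}}\ge b(1-e^{-\theta b})\,\mathrm{Var}_\mu f.$$
Since $\theta\ge1$, both cases give an absolute constant.

*Condition (O).* Each count has the Poisson($\Omega$) law reweighted by $w_k=1+3b^k$ or by $w_k=1-b^k$. Let $K\sim\mathrm{Poisson}(\Omega)$. Since $\mathbb Ew_K\ge1/2$, the Fisher information of the count about $\theta$ is at most $2\,\mathbb E[(\partial_\theta w_K)^2/w_K]$, with no contribution from $K=0$.

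With $x=k/\Omega$, we have $1-b^k\ge1-e^{-x}\ge x/(1+x)$. In both cases, then, $(\partial_\theta w_k)^2/w_k\le81\,b^{2k}x(1+x)$. Tilting by $b^{2k}$ turns Poisson($\Omega$) into Poisson($\Omega b^2$), with normalizing constant $e^{-2\theta+\theta^2/\Omega}$. The information is therefore at most $Ce^{-2\theta+\theta^2/\Omega}$.

In the parameter $u=e^{-\theta}$, the whole grid thus has information at most $Cne^{r^2/\Omega}$. Integrating the derivative of the square-root density gives
$$1-\mathrm{Aff}(\nu_u,\nu_{u'})\le Cn(u-u')^2e^{r^2/\Omega}.$$
By (1), (O) holds with $\epsilon=1/8$ whenever $|u-u'|\le\tau_0:=c\,n^{-1/2}e^{-r^2/(2\Omega)}$.

*The ideal sampler.* The likelihood is proportional to $(1+3u)^{n_0}(1-u)^{n-n_0}$, where $n_0$ counts the agreeing pairs. Since $u\le1/e$, its logarithm has second derivative at most $-n$. The posterior of $u$ is therefore log-concave, with $\ell\le3/\sqrt n$.

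Use uniform increments with $\tau=\tau_0\wedge\ell$, rejecting proposals outside the support. Lemma 12 gives $\mathrm{Gap}(P_I)\ge ce^{-r^2/\Omega}$, and Lemma 2 transfers this bound to $P_S$. $\square$
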